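\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\newcommand{\Edet}{\operatorname{Edet}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hcd}{h_{\rm cd}}
\newcommand{\hcv}{h_{\rm cvx}}
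\newcommand{\hps}{h_{\rm psd}}

\begin{document}
\title{The Constant in Hadamard's Inequality\\ for E-Determinants of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Huang, Ling and Qi proved Hadamard's inequality for the E-determinant of a positive semidefinite tensor under two assumptions on the spectrum, and asked how to remove them. We determine the price of removing them. Let the order $m\geq 4$ be even, let the dimension be $n\geq 2$, and take the $n(m-1)^{n-1}$-th root of both sides of the inequality. On the whole positive semidefinite cone, no constant factor makes the inequality true. For tensors with a convex form, the best constant has order $n^{m/2-1}$ when $m$ is fixed. For sums of $m$-th powers of real linear forms, it is $\min\{m,n\}^{m/2}n^{m/2-1}$ up to a factor exponential in $m$, and it is exactly $2^{m/2-1}$ when $n=2$. The upper bound in the convex case comes from an inequality for all real symmetric tensors, which bounds the E-determinant by the mean singular value of a random polarized Hessian, with a constant independent of the dimension.

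\medskip
\noindent {\bf Key words:}\hspace{2mm} Tensor, determinant, Hadamard's inequality, convex form, resultant
\end{abstract}

\section{Introduction}

In the eigenvalue theory of tensors of Qi \cite{qi} and Lim \cite{lim}, the role of the determinant is played by a resultant. For an $m$-th order $n$-dimensional tensor $\T=(t_{i_1\ldots i_m})$, Hu, Huang, Ling and Qi \cite{hhlq} call the resultant of $\T\x^{m-1}=\mathbf{0}$ the {\em E-determinant} $\Edet(\T)$. It has degree $N:=n(m-1)^{n-1}$ and is the product of the $N$ eigenvalues of $\T$, which are the roots of $\Edet(\lambda\mathcal{E}-\T)$, with $\mathcal{E}$ the identity tensor.

Let $m$ be even and $\T$ be real, symmetric and positive semidefinite, with positive diagonal entries. In \cite[Section 10.1]{hhlq}, Hadamard's inequality
\begin{equation}\label{had}
\Edet(\T)\leq \Big(\prod_{i=1}^n t_{i\ldots i}\Big)^{(m-1)^{n-1}}
\end{equation}
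is proved under the following assumptions, imposed both on $\T$ and on its diagonal rescaling with unit diagonal:
\begin{itemize}
\item[(A1)] every negative eigenvalue has a real eigenvector;
\item[(A2)] every eigenvalue is real.
\end{itemize}
Their removal is posed as a problem in \cite[Section 11]{hhlq}. The recent trace and determinant estimates in \cite{nsm,sns} also require a real positive spectrum, and it is pointed out in \cite{sns} that this is restrictive for $m\geq4$. In this paper, we find out how much of (\ref{had}) survives with no assumption on the spectrum.

A real symmetric tensor $\T$ of even order is {\em convex} if the form $\T\x^m$ is convex on $\mathbb{R}^n$. It is {\em completely decomposable} if $\T=\sum_s\bv_s^{\otimes m}$ for finitely many $\bv_s\in\mathbb{R}^n$; these are the moment tensors of random vectors, see \cite{rez}. Completely decomposable tensors are convex, and convex tensors are positive semidefinite. For $m=2$ the three cones coincide.

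\begin{Definition}
Let $\Delta(\T):=|\Edet(\T)|^{1/N}$. If $\T$ has positive diagonal entries, its {\em Hadamard ratio} is
\[
r(\T):=\Delta(\T)\Big/\Big(\prod_{i=1}^n t_{i\ldots i}\Big)^{1/n}.
\]
The suprema of $r(\T)$ over such tensors that are completely decomposable, convex, and positive semidefinite are denoted by $\hcd(m,n)\leq\hcv(m,n)\leq\hps(m,n)$, respectively.
\end{Definition}

For matrices all three constants equal $1$. For even $m\geq4$ and $n\geq 2$ we prove that $\hps(m,n)=\infty$, that
\begin{equation}\label{main1}
(n/4)^{m/2-1}\leq \hcv(m,n)\leq C_m\,n^{m/2-1}
\end{equation}
with $C_m$ depending only on $m$, and that
\begin{equation}\label{main2}
10^{-5m}\leq \frac{\hcd(m,n)}{\min\{m,n\}^{m/2}\,n^{m/2-1}}\leq 1 .
\end{equation}
We know of no earlier determination of these constants. The Ger\v{s}gorin type inequality of \cite[Section 10.2]{hhlq}, see also \cite{som}, yields the upper bound $O(n^{m-1})$ on the two smaller cones for fixed $m$.

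The sections are arranged in the following way.

Section 2 collects the rules for computing with $r(\T)$. In Section 3, we show by examples that none of the spectral hypotheses for (\ref{had}) can simply be dropped, even at the cost of a constant. In Section 4, we construct the tensors that give the lower bounds in (\ref{main1}) and (\ref{main2}). They come from Hadamard matrices and from the Newton polytope of a resultant.

In Section 5, we bound the E-determinant by the Frobenius norm. This is used in Section 6 to finish the proof of (\ref{main2}). There we also show that $\hcd(m,2)=2^{m/2-1}$.

For convex tensors, the Frobenius bound applied directly gives only $O(n^{(m-1)/2})$. The missing factor $\sqrt n$ is gained in Section 7, where we bound the E-determinant of any real symmetric tensor in terms of its Hessian. We deduce (\ref{main1}) in Section 8. Open questions are listed in Section 9.

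Our notation is as follows. We put $d:=m-1$ and write $\mathbb{S}(\mathbb{R}^n,m)$ and $\mathbb{S}(\mathbb{C}^n,m)$ for the spaces of symmetric tensors. A symmetric tensor is identified with its form $\T\x^m$. For a matrix $R$, $\T[R]$ is the tensor of the form $\T(R\x)^m$, and $\T\oplus\U$ is the tensor of $\T\x^m+\U\y^m$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise inner product and the Frobenius norm. For a matrix, $\|\cdot\|_{\op}$ is the largest singular value and $\|\cdot\|_*$ is the sum of the singular values. Expectation is denoted by $\Ex$, and $\g,\g_1,\g_2,\ldots$ are independent standard Gaussian vectors in $\mathbb{R}^n$. In Sections 5 and 7 the order $m\geq2$ is arbitrary. Everywhere else, $m\geq 4$ is even.

\section{Basic Properties of the Hadamard Ratio}

We use the standard properties of resultants, including multiplicativity in each argument and Poisson's product formula \cite{clo,gkz,jou}. The next proposition restates results of \cite[Sections 4, 5 and 10.2]{hhlq} in terms of $\Delta$.

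\begin{Proposition}\label{basic}
Let $\T\in\mathbb{S}(\mathbb{C}^n,m)$ and $\U\in\mathbb{S}(\mathbb{C}^k,m)$. Then,
\begin{itemize}
\item[(i)] $\Delta(c\,\T[R])=|c|\,|\Det(R)|^{m/n}\Delta(\T)$ for every scalar $c$ and $n\times n$ matrix $R$;
\item[(ii)] $\Delta(\T\oplus\U)^{n+k}=\Delta(\T)^n\Delta(\U)^k$;
\item[(iii)] $\Delta(\T)\leq n^{m-1}\max|t_{i_1\ldots i_m}|$.
\end{itemize}
\end{Proposition}

By (i), $r(\T[R])=r(\T)$ for every invertible real diagonal $R$. So, in proving upper bounds, we may assume that the diagonal entries of $\T$ equal $1$.

\begin{Lemma}\label{sum}
Write $h(n):=\hcd(m,n)$. Then $h(1)=1$, and
\begin{itemize}
\item[(i)] $h(2n)\geq 2^{m/2-1}h(n)$;
\item[(ii)] if $a>0$, $b\geq0$ and $h(k)\geq a(k/n)^b$ for every power of two $k\leq n$, then $h(n)\geq 4^{-b}a$.
\end{itemize}
\end{Lemma}

\pf (i) Let $f$ be a completely decomposable form in $n$ variables with unit diagonal. Then $\frac12(f(\x+\y)+f(\x-\y))$ is such a form in $2n$ variables. The substitution has determinant $\pm2^n$, so $\Delta$ is multiplied by $2^{m/2-1}$ by Proposition \ref{basic} (i) and (ii).

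(ii) Write $n=n_1+n_2+\cdots$ with powers of two $n_1>n_2>\cdots$, and let $p_j:=n_j/n$. Direct sums give
\[
\log h(n)\geq\sum_jp_j\log h(n_j)\geq \log a-b\sum_jp_j\log(1/p_j).
\]
Since $\sum_{i>j}p_i<p_j$, we have $\sum_{i\geq j}p_i\leq2^{1-j}$, and hence $\sum_j jp_j\leq2$. By concavity of the logarithm, $\sum_jp_j\log(2^{-j}/p_j)\leq 0$. Therefore $\sum_jp_j\log(1/p_j)\leq\log4$. \ep

\section{Positive Semidefinite Tensors}

The entries of a positive semidefinite matrix are bounded in terms of its diagonal. This is false in higher order, and it leads to simple counterexamples.

\begin{Proposition}\label{psd}
We have $\hps(m,n)=\infty$ for all even $m\geq4$ and all $n\geq2$. Moreover, $r(\T)$ is unbounded on each of the following classes of positive definite tensors of dimension two:
\begin{itemize}
\item[(i)] tensors of order $4$ with unit diagonal that satisfy (A2);
\item[(ii)] tensors of order $4$ with unit diagonal that satisfy (A1);
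\item[(iii)] tensors of order $6$ whose eigenvalues are all real and positive.
\end{itemize}
\end{Proposition}

\pf For the form $ax^m+cx^{m-2}y^2+by^m$, the components of $\T\x^{m-1}$ are $x^{m-3}(ax^2+\frac{m-2}{m}cy^2)$ and $y(by^{m-2}+\frac2mcx^{m-2})$. By multiplicativity,
\begin{equation}\label{tri}
\Edet(\T)=ab^{m-3}\Big(a^{m/2-1}b+\frac{2c}{m}\Big(-\frac{(m-2)c}{m}\Big)^{m/2-1}\Big)^2 .
\end{equation}
Take $a=b=1$ and $c\to+\infty$. This gives $\hps(m,2)=\infty$, and a direct sum with $\mathcal{E}$ covers $n>2$.

(i) Replacing $(a,b,c)$ by $(\lambda-a,\lambda-b,-c)$ in (\ref{tri}) gives the characteristic polynomial. For $m=4$ and $a=b=1$, its roots are $1$ and $1\pm c/2$.

(ii) Let $f=x^4+x^3y+cx^2y^2+y^4$ with $c\geq1$, which is positive definite. The discriminant formula for a quartic gives
\[
256\,\Edet(f)=16c^4-4c^3-128c^2+144c+229,
\]
which is unbounded. Suppose that a real eigenvalue $\lambda$ has no real eigenvector. Then $f-\lambda(x^4+y^4)$ has a non-real double root, so it equals $\pm(\alpha x^2+\beta xy+\gamma y^2)^2$ with $\alpha\gamma\neq0$. The coefficient of $xy^3$ forces $\beta=0$, which contradicts the coefficient of $x^3y$.

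(iii) By (\ref{tri}), the characteristic polynomial of $x^6+x^4y^2$ is
\[
\lambda^3(\lambda-1)\big(\lambda(\lambda-1)^2-\tfrac4{27}\big)^2=\lambda^3(\lambda-1)\big(\lambda-\tfrac13\big)^4\big(\lambda-\tfrac43\big)^2 .
\]
Add $\varepsilon(x^6+y^6)$ with $\varepsilon>0$. All eigenvalues become positive. As $\varepsilon\to0$, the left side of (\ref{had}) has order $\varepsilon^3$, while the right side is $\varepsilon^5(1+\varepsilon)^5$. \ep

Part (iii) shows that the assumptions on the rescaled tensor are also needed.

\begin{Remark}
{\em Under (A1) and (A2), Minkowski's inequality $\Delta(\mathcal{E}+\T)\geq1+\Delta(\T)$ is proved for positive semidefinite $\T$ in \cite[Section 10.3]{hhlq}. Without them, for $n\geq 2$, no positive constant saves it even for completely decomposable tensors. Indeed, $q=(\sum_ix_i^2)^{m/2}$ is a positive multiple of the average of $\bv^{\otimes m}$ over the unit sphere. Every nonzero linear functional that is nonnegative on the completely decomposable cone is therefore positive at $q$, so $q$ is an interior point, as is well known \cite{rez}. Thus $\T=cq-\mathcal{E}$ is completely decomposable for large $c$. But $\Edet(cq)=0$, since $\nabla q$ vanishes at $(1,\sqrt{-1},0,\ldots,0)$.}
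\end{Remark}

\section{Lower Bounds}

\subsection{Hadamard Matrices}

\begin{Proposition}\label{low1}
We have $\hcd(m,n)\geq (n/4)^{m/2-1}$ for all $n$. If a Hadamard matrix of size $n$ exists, then $\hcd(m,n)\geq n^{m/2-1}$.
\end{Proposition}

\pf If $H$ is a Hadamard matrix, then $\frac1n\mathcal{E}[H]$ is completely decomposable with unit diagonal, and $\Delta(\frac1n\mathcal{E}[H])=\frac1n(n^{n/2})^{m/n}=n^{m/2-1}$. This applies to all powers of two. Now use Lemma \ref{sum} (ii). \ep

\subsection{Dimension at Most the Order}

When $m$ and $n$ are both large, there are much better examples. We first show that Proposition \ref{basic} (iii) is nearly attained if the dimension does not exceed the order.

Let $\mathbb{A}$ be the set of $\alpha\in\mathbb{Z}_{\geq0}^k$ with $\sum_i\alpha_i=m$. For $f=\sum_{\alpha\in\mathbb{A}}a_\alpha\x^\alpha$, put
\[
P(f):=\Res(x_1\partial_1f,\ldots,x_k\partial_kf).
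\]
This is a polynomial in the $a_\alpha$ of degree $D:=km^{k-1}$ with integer coefficients. Up to a nonzero constant, it is the principal $\mathbb{A}$-determinant of Gelfand, Kapranov and Zelevinsky. Normalize the volume so that the simplex $\operatorname{conv}\mathbb{A}$ has volume $m^{k-1}$. For a triangulation $\Gamma$ of this simplex with vertices in $\mathbb{A}$, let $\varphi_\Gamma(\alpha)$ be the total volume of the maximal simplices of $\Gamma$ having $\alpha$ as a vertex. We use the following theorem \cite[Chapter 10, Theorem 1.4]{gkz}: {\em the Newton polytope of $P$ is the convex hull of the vectors $\varphi_\Gamma$.}

\begin{Lemma}\label{newton}
Let $2\leq k\leq m$. There is $\mathcal{S}\in\mathbb{S}(\mathbb{C}^k,m)$ with all entries of modulus $1$ and $\Delta(\mathcal{S})\geq(k/900)^m$.
\end{Lemma}

\pf Cut $\operatorname{conv}\mathbb{A}$ by all hyperplanes on which a coordinate is an integer. The vertices of the resulting cells are integral. Let $\Gamma$ be a triangulation that refines this subdivision without new vertices.

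Choose $\y$ uniformly in $\operatorname{conv}\mathbb{A}$. Then choose a vertex $\alpha$ of the simplex of $\Gamma$ containing $\y$, using the barycentric coordinates of $\y$ as probabilities. The distribution of $\alpha$ is $\varphi_\Gamma/D$. Given $\y$, the variable $\alpha_i$ has mean $y_i$ and lies in an interval of length $1$. Since $\Ex\, y_i^2=2m^2/(k(k+1))$,
\[
\Ex\sum_i\alpha_i^2\leq\frac{2m^2}{k}+\frac k4\leq\frac{3m^2}{k}.
\]
Let $\binom m\alpha$ be the multinomial coefficient. By concavity of the logarithm,
\[
\log\binom m\alpha\geq m\log\frac me-\sum_i\alpha_i\log\alpha_i\geq m\log\frac me-m\log\Big(\frac1m\sum_i\alpha_i^2\Big).
\]
Jensen's inequality now gives $\Ex\log\binom m\alpha\geq m\log\frac{k}{3e}$. As $\varphi_\Gamma$ lies in the Newton polytope, some monomial $\prod_\alpha a_\alpha^{\eta_\alpha}$ occurring in $P$ satisfies
\[
\prod_\alpha\binom m\alpha^{\eta_\alpha}\geq\Big(\frac k{3e}\Big)^{mD}.
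\]
Its coefficient has modulus at least $1$. By Cauchy's estimate, there is $f$ with $|a_\alpha|=\binom m\alpha$ for all $\alpha$ and $|P(f)|\geq(k/(3e))^{mD}$. The tensor $\mathcal{S}$ of $f$ has entries of modulus $1$.

For a nonempty $J\subseteq\{1,\ldots,k\}$, let $\mathcal{S}_J$ be the sub-tensor with all indices in $J$. By multiplicativity,
\[
|P(f)|=m^D\prod_{J\neq\emptyset}|\Edet(\mathcal{S}_J)| ,
\]
and the degrees of the factors add up to $D$. Apply Proposition \ref{basic} (iii) to every proper subset $J$. With $N=kd^{k-1}$, we get
\[
\Big(\frac k{3e}\Big)^{mD}\leq m^Dk^{m(D-N)}\Delta(\mathcal{S})^N,\qquad\mbox{so}\qquad
\Delta(\mathcal{S})\geq k^m\big(3e\,m^{1/m}\big)^{-mD/N}.
\]
Finally, $D/N=(1+1/d)^{k-1}<e$, $3e\,m^{1/m}\leq3e\sqrt2<12$, and $12^e<900$. \ep

We now transfer this tensor into the completely decomposable cone.

\begin{Lemma}\label{small}
For $1\leq k\leq m$, we have $\hcd(m,k)\geq(k/10^4)^m$.
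\end{Lemma}

\pf We may assume $k\geq2$. Index the entries of a symmetric tensor by $\alpha\in\mathbb{A}$. Let $\vartheta_1,\ldots,\vartheta_k$ be independent and uniform on $[0,2\pi]$, and put
\[
\bv:=(\cos\vartheta_1,\ldots,\cos\vartheta_k),\qquad c_\alpha:=\prod_i\cos(\alpha_i\vartheta_i),\qquad \mathcal{M}:=\Ex\,\bv^{\otimes m}.
\]
The mean of $\cos^b\vartheta\,\cos a\vartheta$ is $0$ for $b<a$ and $2^{-a}$ for $b=a$. Hence, for $\alpha,\beta\in\mathbb{A}$, we have $\Ex\, c_\alpha=0$, and $\Ex[c_\alpha\bv^\beta]$ is $2^{-m}$ if $\alpha=\beta$ and $0$ otherwise.

Let $\U$ be real symmetric with $|u_\alpha|\leq1$. Since $|\mathbb{A}|\leq4^m$, the variable $w:=1+4^{-m}\sum_\alpha u_\alpha c_\alpha$ is nonnegative with mean $1$. Thus
\[
\Ex[w\,\bv^{\otimes m}]=\mathcal{M}+8^{-m}\U
\]
lies in the convex hull of the compact set $\{\y^{\otimes m}\;|\;\y\in[-1,1]^k\}$. It is completely decomposable, and its diagonal entries lie in $(0,1]$.

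Take $\U=\operatorname{Re}(z\mathcal{S})=\frac12(z\mathcal{S}+z^{-1}\bar{\mathcal{S}})$, with $|z|=1$ and $\mathcal{S}$ from Lemma \ref{newton}. Then $\Edet(\mathcal{M}+8^{-m}\U)$ is a Laurent polynomial in $z$. With $N=kd^{k-1}$, its coefficient of $z^N$ is $(8^{-m}/2)^N\Edet(\mathcal{S})$. So, for some $z$ on the unit circle,
\[
r(\mathcal{M}+8^{-m}\U)\geq\Delta(\mathcal{M}+8^{-m}\U)\geq\tfrac12(k/7200)^m\geq(k/10^4)^m .
\]
This proves the lemma. \ep

\begin{Theorem}\label{low2}
Let $m\geq4$ be even and $\phi(n):=\min\{m,n\}^{m/2}n^{m/2-1}$. Then $\hcd(m,n)\geq10^{-5m}\phi(n)$ for all $n$.
\end{Theorem}

\pf Suppose first that $n$ is a power of two. Let $k$ be the largest power of two not exceeding $\min\{m,n\}$. By Lemmas \ref{sum} (i) and \ref{small},
\[
\hcd(m,n)\geq(n/k)^{m/2-1}(k/10^4)^m\geq(10^4\sqrt2)^{-m}\phi(n).
\]
For general $n$, note that $\phi(k)\geq(k/n)^m\phi(n)$ for all $k\leq n$. Lemma \ref{sum} (ii) with $b=m$ gives the result, since $4\sqrt2<10$. \ep

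\section{The E-Determinant and the Frobenius Norm}

For a matrix, $|\Det(A)|^{1/n}\leq\|A\|/\sqrt n$. We need a version for tensors with a constant independent of $n$. The method, which replaces random linear forms by the given forms one at a time, is standard in the theory of heights, see \cite{bgs}.

For a form $f$ of degree $d$, let $\|f\|$ be the Frobenius norm of its symmetric tensor, so that $(d!)^2\|f\|^2=\sum_{j_1,\ldots,j_d}|\partial_{j_1}\cdots\partial_{j_d}f|^2$. At a point of the projective space $\mathbb{P}^{n-1}$, $|f|$ is evaluated on a unit representative.

\begin{Lemma}\label{cone}
Let $\mathbb{V}\subseteq\mathbb{P}^{n-1}$ be a smooth complex projective variety of pure dimension $p-1\geq0$, and let $\mu$ be its Fubini--Study volume, normalized to have mass $1$. For every form $f$ of degree $d$,
\[
\int_{\mathbb{V}}|f|^2\,{\rm d}\mu\leq d!\,p^{-d}\|f\|^2 .
\]
\end{Lemma}

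\pf The cone over $\mathbb{V}$, without the origin, is a complex submanifold of $\mathbb{C}^n$ of dimension $p$. Let $\mathbb{L}$ be its intersection with the unit sphere. In polar coordinates the Laplacian of the cone is
\[
\operatorname{Lap}=\partial_\rho^2+(2p-1)\rho^{-1}\partial_\rho+\rho^{-2}\operatorname{Lap}_{\mathbb{L}} .
\]
Let $u$ be a form of degree $s\geq1$. On $\mathbb{L}$ we have
\[
\operatorname{Lap}|u|^2=4s(s+p-1)|u|^2+\operatorname{Lap}_{\mathbb{L}}|u|^2 .
\]
On the other hand, the cone is K\"ahler and $u$ is holomorphic. So $\operatorname{Lap}|u|^2$ is $4$ times the squared norm of the complex linear functional ${\rm d}u$ on the tangent space, which is at most $4\sum_j|\partial_ju|^2$. Integrate over the closed manifold $\mathbb{L}$, whose normalized volume projects to $\mu$. This gives
\[
sp\int|u|^2\,{\rm d}\mu\leq s(s+p-1)\int|u|^2\,{\rm d}\mu\leq\sum_j\int|\partial_ju|^2\,{\rm d}\mu .
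\]
Iterating for $s=d,\ldots,1$, we obtain $d!\,p^d\int|f|^2\,{\rm d}\mu\leq(d!)^2\|f\|^2$. \ep

\begin{Proposition}\label{frob}
Let $m\geq2$ and $\T\in\mathbb{S}(\mathbb{C}^n,m)$. Then $\Delta(\T)\leq m^{(m-1)/2}\,\|\T\|/\sqrt n$.
\end{Proposition}

\pf We show that arbitrary forms $f_1,\ldots,f_n$ of degree $d$ satisfy
\begin{equation}\label{res}
d^{1-n}\log|\Res(f_1,\ldots,f_n)|^2\leq\sum_{k=1}^n\log\big(2^dd!\,\|f_k\|^2\big).
\end{equation}
By continuity, we may assume that the forms are generic. Then the resultant is nonzero, and $\mathbb{V}_k:=\{f_1=\cdots=f_{k-1}=0\}$ is a smooth complete intersection of dimension $n-k$ and degree $d^{k-1}$. Let $\mu_k$ be its normalized volume.

Let $\ell_1,\ldots,\ell_n$ be linear forms with independent standard complex Gaussian coefficients. For $0\leq k\leq n$, put
\[
R_k:=\Res(f_1,\ldots,f_k,\ell_{k+1},\ldots,\ell_n),\qquad a_k:=d^{1-k}\,\Ex\log|R_k|^2 .
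\]
Each $R_k$ is a nonzero polynomial in the Gaussian variables, so $a_k$ is finite. By Poisson's formula, almost surely
\[
\frac{|R_k|}{|R_{k-1}|^d}=\prod_{\x}\frac{|f_k(\x)|}{|\ell_k(\x)|^d},
\]
where $\x$ runs over the $d^{k-1}$ points of $\mathbb{V}_k\cap\{\ell_{k+1}=\cdots=\ell_n=0\}$. By the complex Crofton formula \cite{how}, the expected counting measure of these points is $d^{k-1}\mu_k$. They are independent of $\ell_k$. For a unit vector $\x$ we have $\Ex\log|\ell_k(\x)|^2=-\gamma$, where $\gamma<\log2$ is Euler's constant. Hence, by Jensen's inequality and Lemma \ref{cone},
\[
a_k-a_{k-1}=\int\log|f_k|^2\,{\rm d}\mu_k+d\gamma\leq\log\frac{2^dd!\,\|f_k\|^2}{(n-k+1)^d}.
\]
Since $R_0$ is the determinant of a Gaussian matrix, $a_0\leq d\log\Ex|R_0|^2=d\log n!$. When we add these inequalities, the terms $d\log n!$ cancel and (\ref{res}) follows.

Now take $f_k=(\T\x^{d})_k$, so that $\sum_k\|f_k\|^2=\|\T\|^2$. The left side of (\ref{res}) is $n\log\Delta(\T)^2$. By the inequality of arithmetic and geometric means, $\prod_k\|f_k\|^2\leq(\|\T\|^2/n)^n$ and $2^dd!\leq m^d$. \ep

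\section{Completely Decomposable Tensors}

Hadamard's inequality for a positive semidefinite matrix follows from $\Det(A)^{1/n}\leq\Tr(A)/n$. In \cite{hhlq}, the trace is replaced by the sum of the eigenvalues. We use instead the full contraction
\[
\tau(\T):=\sum_{i_1,\ldots,i_{m/2}=1}^nt_{i_1i_1i_2i_2\ldots i_{m/2}i_{m/2}} .
\]

\subsection{Arbitrary Dimension}

The change of variables in the next proof is that of Lewis \cite{lew}. It was used in a related way by Paouris and Valettas \cite{pv} to study the Gaussian concentration of norms of subspaces of $L_p$.

\begin{Lemma}\label{lewis}
If $\T$ is completely decomposable, then $\Delta(\T)\leq m^{(m-1)/2}\,\tau(\T)/n$.
\end{Lemma}

\pf Let $\T=\sum_s\bv_s^{\otimes m}$. If the $\bv_s$ do not span $\mathbb{R}^n$, then $\Edet(\T)=0$. Otherwise $\tau(\T[R])=\sum_s\|R^T\bv_s\|^m$ attains a minimum on the real matrices of determinant $1$. Replacing $\T$ by a minimizer preserves $\Delta$ and does not increase $\tau$. At the minimizer, the first order condition reads
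\[
\sum_s\|\bv_s\|^{m-2}\bv_s\bv_s^T=\frac{\tau(\T)}{n}I .
\]
Consequently,
\[
\|\T\|^2=\sum_{s,t}\langle\bv_s,\bv_t\rangle^m\leq\sum_{s,t}\|\bv_s\|^{m-2}\|\bv_t\|^{m-2}\langle\bv_s,\bv_t\rangle^2=\frac{\tau(\T)^2}{n},
\]
and Proposition \ref{frob} applies. \ep

\begin{Theorem}\label{cd}
Let $m\geq4$ be even and $n\geq2$. Then
\[
10^{-5m}\min\{m,n\}^{m/2}n^{m/2-1}\leq\hcd(m,n)\leq\min\{m,n\}^{m/2}n^{m/2-1}.
\]
\end{Theorem}

\pf The lower bound is Theorem \ref{low2}. Let $\T=\sum_s\bv_s^{\otimes m}$ have unit diagonal. By H\"older's inequality, all its entries have modulus at most $1$. Hence $\tau(\T)\leq n^{m/2}$, and Lemma \ref{lewis} gives $\Delta(\T)\leq m^{m/2}n^{m/2-1}$. Proposition \ref{basic} (iii) gives $\Delta(\T)\leq n^{m/2}n^{m/2-1}$. \ep

\subsection{The Exact Constant When $n=2$}

By Theorem \ref{cd}, the tensors built from Hadamard matrices are not extremal when $m$ and $n$ are both large. In dimension two they are extremal.

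\begin{Theorem}\label{two}
For every even $m\geq4$, we have $\hcd(m,2)=2^{m/2-1}$.
\end{Theorem}

\pf The lower bound is in Proposition \ref{low1}. We claim that every completely decomposable binary form $f$ satisfies
\begin{equation}\label{bin}
\Delta(f)\leq\tfrac14\big(f(1,1)+f(1,-1)\big).
\end{equation}
Given $f_0$ with unit diagonal, (\ref{bin}) for $f(x,y)=f_0(\frac{x+y}2,\frac{x-y}2)$ reads $2^{-m/2}\Delta(f_0)\leq\frac12$, which is the upper bound.

Let $M(f)$ be the $2\times m$ matrix whose rows are the monomial coefficients of $\frac1m\partial_xf$ and $\frac1m\partial_yf$, and let $\sigma_1,\sigma_2$ be its singular values. An orthogonal transformation of the two rows preserves the modulus of the resultant and can make their lengths $\sigma_1$ and $\sigma_2$. Hadamard's inequality for the Sylvester matrix then gives $|\Edet(f)|\leq(\sigma_1\sigma_2)^d$. Thus $\Delta(f)\leq\frac12\|M(f)\|_*$.

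By the triangle inequality, it remains to prove $\|M(f)\|_*\leq\frac12(f(1,1)+f(1,-1))$ for $f=(ax+by)^m$. Here $M(f)$ has rank at most one, and the squared inequality is
\[
\sum_{k=0}^m\left[\binom dk^2+\binom d{k-1}^2\right]a^{2m-2k}b^{2k}\leq\Big(\sum_{j\ {\rm even}}\binom mja^{m-j}b^j\Big)^2 .
\]
Put $l=m-k$ and compare the coefficients of $a^{2l}b^{2k}$, divided by $\binom mk^2$. On the left we get $(k^2+l^2)/m^2\leq1$. If $k$ is even, on the right we get at least $1$. If $k$ is odd, the terms $j=k\pm1$ give $2kl/((k+1)(l+1))$. This exceeds $1$ when $k,l\geq3$. When $k=1$, it is $l/(l+1)\geq(1+l^2)/(l+1)^2$, and the case $l=1$ is symmetric. \ep

\section{The E-Determinant and the Hessian}

For a matrix, $|\Det(A)|^{1/n}\leq\|A\|_*/n$. In this section we generalize this inequality. For $\T\in\mathbb{S}(\mathbb{R}^n,m)$ with $m\geq2$, let $\T\g_1\cdots\g_{m-2}$ be the matrix obtained by contracting $m-2$ modes with the vectors $\g_i$. It is the polarization of the Hessian of $\T\x^m$, divided by $m(m-1)$. Define
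\[
\nu(\T):=\Ex\,\|\T\g_1\cdots\g_{m-2}\|_* .
\]
Thus $\nu(\T)=\|\T\|_*$ for $m=2$, and $\nu(\T)=\Ex\,\nu(\T\g)$ for $m\geq3$.

We also work with real nonsymmetric tensors $\W$, whose modes are labelled $0,1,\ldots,k$. We denote by $W_{(i)}$ the flattening of $\W$ into a matrix with rows indexed by mode $i$, and by $W_{(0i)}$ the flattening with rows indexed by modes $0$ and $i$. Put $\|\W\|_{(i)}:=\|W_{(i)}\|_{\op}$ and $\|\W\|_{(0i)}:=\|W_{(0i)}\|_{\op}$.

The noncommutative Khintchine inequality \cite{lpp}, iterated as in \cite{hp}, describes $\nu$ through all the flattenings that separate two given modes. This is not enough here, because a linear change of variables acts on one mode at a time. The following lemma lets us work with one-mode flattenings only. It says that, after a splitting, mode $0$ is strongly tied to at most one other mode. It was suggested by the weak monotonicity of quantum entropy \cite{lr}, and its use below by Mader's theorem on local connectivity in graphs \cite{mad}.

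\begin{Lemma}\label{split}
Let $k\geq2$ and $\|\W\|_{(i)}\leq1$ for $i=1,\ldots,k$. Then $\W=\W_1+\cdots+\W_k$, where $\|\W_j\|\leq k\|\W\|$ and
\[
\|\W_j\|_{(i)}\leq k,\qquad\|\W_j\|_{(0i)}\leq k\qquad\mbox{for all }i\in\{1,\ldots,k\}\setminus\{j\}.
\]
\end{Lemma}

\pf Fix $j\geq1$ and take a singular value decomposition $W_{(0j)}=\sum_s\sigma_s\mathbf{a}_s\mathbf{b}_s^T$. Let $\mathcal{L}_j$ be the tensor formed by the terms with $\sigma_s>1$. Both $\mathcal{L}_j$ and $\W-\mathcal{L}_j$ have Frobenius norm at most $\|\W\|$.

Let $i\notin\{0,j\}$. View $\mathbf{a}_s$ as a matrix $A_s$, with rows indexed by mode $0$ and columns by mode $j$. View $\mathbf{b}_s$ as a matrix $B_s$, with rows indexed by mode $i$ and columns by the modes other than $0,i,j$ (one column if $k=2$). Since the $\mathbf{b}_s$ are orthonormal, and so are the $\mathbf{a}_s$,
\begin{equation}\label{marg}
\sum_s\sigma_s^2A_s^TA_s=W_{(j)}W_{(j)}^T\preceq I,\qquad\sum_s\sigma_s^2B_sB_s^T=W_{(i)}W_{(i)}^T\preceq I .
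\end{equation}
The same identities hold for $\mathcal{L}_j$ and $\W-\mathcal{L}_j$ with the corresponding partial sums. Together with the definition of $\mathcal{L}_j$, they give
\begin{equation}\label{parts}
\|\W-\mathcal{L}_j\|_{(j)}\leq1,\qquad\|\W-\mathcal{L}_j\|_{(0j)}\leq1,\qquad\|\mathcal{L}_j\|_{(i)}\leq1 .
\end{equation}
The $(0i)$-flattening of $\mathcal{L}_j$ is
\[
\sum_{\sigma_s>1}\sigma_sA_s\otimes B_s=\sum_{\sigma_s>1}(I\otimes\sigma_sB_s)(A_s\otimes I),
\]
which is a block row times a block column. Hence, by (\ref{marg}),
\begin{equation}\label{cross}
\|\mathcal{L}_j\|_{(0i)}^2\leq\Big\|\sum_{\sigma_s>1}\sigma_s^2B_sB_s^T\Big\|_{\op}\Big\|\sum_{\sigma_s>1}A_s^TA_s\Big\|_{\op}\leq1 .
\end{equation}

Set $\W_j:=\mathcal{L}_j$ for $j\geq2$, and $\W_1:=\W-\sum_{j\geq2}\mathcal{L}_j$. For $j\geq2$, the required bounds are in (\ref{parts}) and (\ref{cross}). For $\W_1$ and $i\geq2$, apply them to the $k-1$ terms of
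\[
\W_1=(\W-\mathcal{L}_i)-\sum_{j\geq2,\;j\neq i}\mathcal{L}_j
\]
and use the triangle inequality. \ep

The next lemma is a fourth moment truncation, of the kind used by Haagerup and Musat \cite{hm} to prove Khintchine inequalities.

\begin{Lemma}\label{trunc}
Let $J\subseteq\{1,\ldots,k\}$, and suppose that $\|\V\|_{(i)}\leq1$ and $\|\V\|_{(0i)}\leq1$ for all $i\in J$. Let $\Z$ be the contraction of mode $0$ of $\V$ with $\g$. For every $K>0$, there is a random tensor $\Z'$ such that
\[
\|\Z'\|\leq\|\Z\|,\qquad\|\Z'\|_{(i)}\leq K\ \ (i\in J),\qquad\Ex\|\Z-\Z'\|^2\leq\frac{3k}{K^2}\|\V\|^2 .
\]
\end{Lemma}

\pf Fix $i\in J$ and write $Z_{(i)}=\sum_sg_sM_s$. The hypotheses say that $X:=\sum_sM_sM_s^T\preceq I$ and $Y:=\sum_sM_s^TM_s\preceq I$. Both matrices have trace $\|\V\|^2$. By Wick's formula,
\[
\Ex\Tr\big((Z_{(i)}Z_{(i)}^T)^2\big)=\Tr(X^2)+\Tr(Y^2)+\sum_{s,t}\Tr\big((M_sM_t^T)^2\big)\leq3\|\V\|^2,
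\]
since the last sum is at most $\sum_{s,t}\|M_sM_t^T\|^2=\Tr(Y^2)$.

Let $Q_i$ be the spectral projection of $Z_{(i)}Z_{(i)}^T$ for the interval $[0,K^2]$, acting on mode $i$. Then $\|\Z-Q_i\Z\|^2$ is the sum of the eigenvalues larger than $K^2$, so its expectation is at most $3\|\V\|^2/K^2$. The $Q_i$ act on different modes and therefore commute. Put $\Z':=(\prod_{i\in J}Q_i)\Z$. The first two assertions hold because projections are contractions. The third follows from $I-\prod_iQ_i\preceq\sum_i(I-Q_i)$. \ep

\begin{Proposition}\label{dual}
For every $k\geq1$ and $\varepsilon>0$, there is a constant $C(k,\varepsilon)$, independent of $n$, with the following property. Let $\T\in\mathbb{S}(\mathbb{R}^n,k+1)$, and let $\W$ be a real tensor of the same order and dimension with $\|\W\|_{(i)}\leq1$ for all modes $i$ except at most one. Then
\[
\langle\T,\W\rangle\leq C(k,\varepsilon)\,\nu(\T)+\varepsilon\|\T\|\,\|\W\| .
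\]
\end{Proposition}

\pf We use induction on $k$. For $k=1$, $\W$ is a matrix with $\|\W\|_{\op}\leq1$, so we can take $C(1,\varepsilon)=1$.

Let $k\geq2$. As $\T$ is symmetric, we may permute the modes of $\W$ so that the exceptional one is mode $0$. Take $\W_j$ from Lemma \ref{split} and put $\V_j:=\W_j/k$. Then $\|\V_j\|\leq\|\W\|$. Let $\eta:=\varepsilon/(2k^2)$ and $K:=\sqrt{3k}/\eta$.

Fix $j$, and apply Lemma \ref{trunc} to $\V_j$ with $J=\{1,\ldots,k\}\setminus\{j\}$. The tensor $\Z'/K$ has order $k$, and only its mode $j$ can be exceptional. The tensor $\T\g$ is symmetric. So the induction hypothesis gives, for each value of $\g$,
\[
\langle\T\g,\Z\rangle\leq K\,C(k-1,\eta)\,\nu(\T\g)+\eta\|\T\g\|\,\|\Z\|+\|\T\g\|\,\|\Z-\Z'\| .
\]
We have $\Ex\langle\T\g,\Z\rangle=\langle\T,\V_j\rangle$, $\Ex\|\T\g\|^2=\|\T\|^2$, $\Ex\|\Z\|^2=\|\V_j\|^2$ and $\Ex\|\Z-\Z'\|^2\leq\eta^2\|\V_j\|^2$. Taking expectations and using the Cauchy--Schwarz inequality, we get
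\[
\langle\T,\V_j\rangle\leq K\,C(k-1,\eta)\,\nu(\T)+2\eta\|\T\|\,\|\W\| .
\]
Since $\W=k\sum_{j=1}^k\V_j$, the assertion holds with $C(k,\varepsilon):=k^2K\,C(k-1,\eta)$. \ep

Put $B_m:=2C(m-1,\frac12)$. Choosing $\W=\T/\|\T\|_{(1)}$ and $\varepsilon=\frac12$, we obtain
\begin{equation}\label{key}
\|\T\|^2\leq B_m\,\|\T\|_{(1)}\,\nu(\T)\qquad\mbox{for all }\T\in\mathbb{S}(\mathbb{R}^n,m).
\end{equation}

\begin{Theorem}\label{hess}
Let $m\geq2$ and $\T\in\mathbb{S}(\mathbb{R}^n,m)$. Then
\[
\Delta(\T)\leq A_m\frac{\nu(\T)}{n},
\]
where $A_m:=8B_m\,m^{(m+1)/2}$ depends only on $m$.
\end{Theorem}

\pf We first note that
\begin{equation}\label{contr}
\nu(\T[R])\leq\nu(\T)\qquad\mbox{for symmetric }R\mbox{ with }0\preceq R\preceq I .
\end{equation}
Indeed, $\T[R]\g_1\cdots\g_{m-2}=RMR$ with $M=\T(R\g_1)\cdots(R\g_{m-2})$, and $\|RMR\|_*\leq\|M\|_*$. Let $\g_i'$ be independent copies of the $\g_i$. The vectors $\y_i:=R\g_i+(I-R^2)^{1/2}\g_i'$ are independent standard Gaussian vectors, and $M$ is the conditional expectation of $\T\y_1\cdots\y_{m-2}$ given the $\g_i$. Jensen's inequality gives (\ref{contr}).

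Let $\T\neq0$. Then $\nu(\T)>0$ by (\ref{key}), and we may scale $\T$ so that $\nu(\T)=n/(4mB_m)$. Choose an integer $L\geq1$ with $\|\T\|_{(1)}\leq2^L$. We construct symmetric tensors $\T_L=\T,\T_{L-1},\ldots,\T_0$ with
\[
\|\T_j\|_{(1)}\leq2^j,\qquad\nu(\T_j)\leq\nu(\T).
\]
Suppose that $\T_j$ is given and $j\geq1$. By (\ref{key}), $\|\T_j\|^2\leq2^{j-2}n/m$. So the number $q_j$ of singular values of its $(1)$-flattening that exceed $2^{j-1}$ is at most $2^{-j}n/m$. Let $R_j$ act as $\frac12$ on the span of the corresponding left singular vectors, and as the identity on the orthogonal complement. Put $\T_{j-1}:=\T_j[R_j]$. The flattening is multiplied by $R_j$ on the left and by a contraction on the right, so $\|\T_{j-1}\|_{(1)}\leq2^{j-1}$. The bound on $\nu(\T_{j-1})$ follows from (\ref{contr}).

We have $\Det(R_j)=2^{-q_j}$ and $\sum_jq_j\leq n/m$. By Proposition \ref{basic} (i), $\Delta(\T)\leq2\Delta(\T_0)$. Moreover, $\|\T_0\|^2\leq n\|\T_0\|_{(1)}^2\leq n$. Proposition \ref{frob} now gives
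\[
\Delta(\T)\leq2m^{(m-1)/2}=A_m\,\nu(\T)/n ,
\]
as required. \ep

The factor $1/n$ is best possible, since $\Delta(\mathcal{E})=1$ and $\nu(\mathcal{E})=(2/\pi)^{m/2-1}n$.

\section{Convex Tensors}

A convex form has a positive semidefinite Hessian, whose nuclear norm is its trace. This turns Theorem \ref{hess} into an extension of Lemma \ref{lewis}.

\begin{Proposition}\label{trace}
Let $m\geq 4$ be even and $\T\in\mathbb{S}(\mathbb{R}^n,m)$ be convex. Then $\Delta(\T)\leq e^{m/2}A_m\,\tau(\T)/n$.
\end{Proposition}

\pf Let $p:=m-2$, and let $\epsilon_1,\ldots,\epsilon_p$ be independent uniform signs. The polarization identity is
\begin{equation}\label{pol}
\T\g_1\cdots\g_p=\frac1{p!}\,\Ex_\epsilon\Big[\epsilon_1\cdots\epsilon_p\,\T\Big(\sum_i\epsilon_i\g_i\Big)^p\Big].
\end{equation}
For fixed signs, $\sum_i\epsilon_i\g_i$ has the distribution of $\sqrt p\,\g$. By convexity, $\|\T\g^p\|_*=\Tr(\T\g^p)$, and by Wick's formula this has mean $(p-1)!!\,\tau(\T)$. Hence
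\[
\nu(\T)\leq\frac{p^{p/2}(p-1)!!}{p!}\,\tau(\T)=\frac{(p/2)^{p/2}}{(p/2)!}\,\tau(\T)\leq e^{m/2}\tau(\T).
\]
Now apply Theorem \ref{hess}. \ep

\begin{Theorem}\label{cvx}
For every even $m\geq4$, there is a constant $C_m$ such that every convex $\T\in\mathbb{S}(\mathbb{R}^n,m)$ satisfies
\[
|\Edet(\T)|\leq\big(C_m\,n^{m/2-1}\big)^{n(m-1)^{n-1}}\Big(\prod_{i=1}^nt_{i\ldots i}\Big)^{(m-1)^{n-1}} .
\]
The exponent $m/2-1$ is best possible: for all $n$,
\[
(n/4)^{m/2-1}\leq\hcd(m,n)\leq\hcv(m,n)\leq C_m\,n^{m/2-1}.
\]
\end{Theorem}

\pf Let $f(\x)=\T\x^m$. It is even and convex and vanishes at $\mathbf{0}$, so $f\geq0$. If $t_{i\ldots i}=0$, then the coordinate vector $\mathbf{e}_i$ minimizes $f$. In that case $\T\mathbf{e}_i^{m-1}=\mathbf{0}$ and $\Edet(\T)=0$.

Otherwise we may assume that $f(\pm\mathbf{e}_i)=1$ for all $i$. By convexity and homogeneity, $0\leq f(\x)\leq(\sum_i|x_i|)^m$. Polarizing all $m$ modes as in (\ref{pol}), with the vectors $\mathbf{e}_{i_1},\ldots,\mathbf{e}_{i_m}$, we get $|t_{i_1\ldots i_m}|\leq m^m/m!\leq e^m$. Therefore $\tau(\T)\leq e^mn^{m/2}$. Proposition \ref{trace} gives the upper bound with $C_m:=e^{3m/2}A_m$. The lower bound is Proposition \ref{low1}. \ep

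\section{Final Remarks}

For fixed even $m\geq4$, the spectral assumptions in (\ref{had}) can be replaced by convexity at the cost of a factor of order $n^{m/2-1}$ per eigenvalue. No smaller order is possible on any cone between the completely decomposable and the convex tensors. We leave the following questions open.
\begin{itemize}
\item The recursion in Proposition \ref{dual} gives only $C_m\leq m^{O(m^2)}$, while Theorem \ref{low2} forces $C_m\geq10^{-5m}m^{m/2}$. Does the upper bound of Theorem \ref{cd} hold for convex tensors up to a factor exponential in $m$?
\item Is $\hcd(4,n)=n$ whenever a Hadamard matrix of size $n$ exists? Theorem \ref{two} confirms this for $n=2$.
\item Is $r(\T)$ bounded on the real symmetric tensors of order $4$ and a given dimension whose eigenvalues are all real and positive? By Proposition \ref{psd} (iii), it is unbounded in order $6$ and dimension two.
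\end{itemize}

\end{document}
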